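# Using dependence without knowing where it is: a universal linear discriminant rule for many more variables than observations

Claude

*Autonomous unpublished manuscript*

We show that, for two normal populations with a well-conditioned but otherwise arbitrary covariance matrix, one linear rule can exploit every regularity of the dependence that has a short description, even when the regularity involves only an unknown part of the variables. If $L$ nats describe classifiers for $r$ nearly orthogonal mean differences, the rule matches their error rates, on average, to within order $(L/r+\log n)/n$. This holds for all such descriptions at once, whatever the number $p$ of variables. In particular, if any subset of the variables is stationary in some order, the rule does as well at most positions as the Bayes rule for that subset, provided only that $(\log p)/n\to0$. We also find the order of the minimax regret in a family of models leading from hidden stationarity towards arbitrary dependence.

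*Keywords:* aggregation; description length; Gaussian coloured noise; linear discriminant analysis; minimax regret; naive Bayes

## 1. Introduction

When a classifier must be built from far fewer observations than variables, it is often safer to ignore the correlations than to estimate them. Bickel and Levina (2004) made this precise for two normal populations with $p$ variables and $n$ observations per class. In the worst case Fisher's rule degenerates to a coin toss if $p/n\to\infty$, while the independence rule, or 'naive Bayes', loses only a bounded factor in efficiency if $(\log p)/n\to0$. They removed this loss for a stationary sequence with a smooth spectral density and conjectured, with textures in mind, that other regularities of the covariance could be put to similar use. We ask which regularities can be used, at what price, and whether one needs to know which of them is present.

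Later work gives answers of two kinds. The first assumes that the Bayes rule itself is simple. If it involves $s$ variables, the optimal regret is of order $s(\log p)/n$ (Cai and Zhang 2019; see also Cai and Liu 2011; Fan *et al.* 2012). More generally, one can compete with $e^L$ given rules at the price $L/n$ (Juditsky *et al.* 2008). The second kind assumes that the whole covariance matrix is simple: sparse (Shao *et al.* 2011), invariant under a known group (Shah and Chandrasekaran 2012), or of small description length (Barron and Cover 1991). Neither covers a stationary sequence hidden among other variables whose dependence is arbitrary. There a good rule may need many more than $n$ variables, and the covariance matrix has of order $p^2$ free parameters.

What remains simple in such a case is that one description supplies good rules for many discrimination problems, one for each position of the signal. In Section 2 we show that this is enough: the length of the description may be divided by the number of problems it serves, without our knowing which problems these are. Section 3 applies the result to hidden stationarity. In Section 4 we obtain worst-case bounds and matching lower bounds. Section 5 relates the method to earlier work and states its limitations, of which the main one is computational. The lemmas are proved in Section 6.

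## 2. Model and first results

An observation $X$ comes from $N_p(\mu_0,\Sigma)$ or $N_p(\mu_1,\Sigma)$ with equal probabilities, and we have $n\ge2$ training observations from each class. Put $\theta=(\mu_0,\mu_1,\Sigma)$, $\Delta=\mu_1-\mu_0$ and $\mu_\cdot=(\mu_0+\mu_1)/2$. We keep the eigenvalue condition of Bickel and Levina, and choose the unit of measurement so that

$$\Sigma\in\mathcal S=\{S=S^{\mathrm T}: I\preceq S\preceq KI\},$$

with $K>1$ known. We also fix $c\in(0,1)$, and $C$ denotes constants depending only on $K$ and $c$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm, and $e_j$ for the coordinate vectors. An orthogonal transformation of each training sample gives $N=2n-2$ independent $N_p(0,\Sigma)$ vectors $\varepsilon_1,\dots,\varepsilon_N$ in all.

The rule $\mathbf 1\{b^{\mathrm T}(X-\mu_\cdot)>0\}$ has error

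$$W(b,\Delta)=\overline\Phi\{\Psi(b,\Delta)/2\},\qquad \Psi(b,\Delta)=\frac{b^{\mathrm T}\Delta}{(b^{\mathrm T}\Sigma b)^{1/2}},$$

where $\overline\Phi=1-\Phi$ and $\Psi(0,\Delta)=0$. The Bayes error is $\overline\Phi(d/2)$, with $d^2=\Delta^{\mathrm T}\Sigma^{-1}\Delta$. We shall also use Fisher's criterion in its least-squares form,

$$\ell(b,\Delta)=b^{\mathrm T}\Sigma b-2b^{\mathrm T}\Delta=\|\Sigma^{1/2}(b-\Sigma^{-1}\Delta)\|^2-d^2. \tag{2.1}$$

Its minimum over the multiples of $b$ is $-\Psi^2(b,\Delta)$.

A *catalogue* is a finite list of entries. Entry $k$ consists of $r_k$ mean differences, a proposed direction for each, and a length $L_k$:

$$A_k=(\Delta_{k1},\dots,\Delta_{kr_k})\ne0,\qquad B_k=(b_{k1},\dots,b_{kr_k}),\qquad \sum_k e^{-L_k}\le1 .$$

Let $\lambda_k=\max(\|A_k\|,\|B_k\|)$, which is of order one when each matrix has nearly orthonormal columns. Entries may overlap and contradict one another, and none need be correct. For instance, the catalogue may contain everything printed by programs up to some length in a prefix-free binary language, with $L_k$ equal to $\log2$ times the length of the program.

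We now construct a substitute $\hat M$ for $\Sigma^{-1}$. Divide $A_k$ and $B_k$ by $\lambda_k$. Then replace entry $k$ by the $2^{r_k}$ *subentries* obtained by keeping a subset of its columns, each with length $L_k+r_k\log2$. Call the subentries $(A'_j,B'_j,L'_j)$, so that $\sum_je^{-L'_j}\le1$. Let

$$h_t=t+4K,\qquad \gamma_t=\frac4{h_t+1},\qquad \eta_t=\frac{h_t}{16K^2h_N},\qquad M_1=0 .$$

For $t=1,\dots,N$, put

$$V_{jt}=M_tA'_j-B'_j,\qquad G_{jt}=V_{jt}(M_tA'_j)^{\mathrm T}.$$

With $S_1,\dots,S_{t-1}$ held fixed, choose $S_t\in\mathcal S$ to minimize the convex function

$$Z_t=\sum_j\exp\Big\{-L'_j+\sum_{s\le t}\eta_s\Big(\langle\varepsilon_s\varepsilon_s^{\mathrm T}-S_s,G_{js}\rangle-\tfrac18\|V_{js}\|_F^2\Big)\Big\}, \tag{2.2}$$

taking the minimizer of least Frobenius norm. Set

$$M_{t+1}=M_t-\gamma_t(S_tM_t-I),\qquad \hat M=\sum_{t=1}^Nh_tM_t\Big/\sum_{t=1}^Nh_t. \tag{2.3}$$

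Given estimates of the means, the *universal rule* is

$$\delta_{\mathrm U}(X)=\mathbf 1\{(\hat M\hat\Delta)^{\mathrm T}(X-\hat\mu_\cdot)>0\}.$$

With $\varepsilon_t\varepsilon_t^{\mathrm T}$ in place of $S_t$, (2.3) would be stochastic gradient descent, which fails here because $\|\varepsilon_t\varepsilon_t^{\mathrm T}\|$ is of order $p$. Step (2.2) replaces this matrix, after seeing it, by a well-conditioned one that no entry can profitably distinguish from it.

We first take the means as known, to isolate the cost of not knowing $\Sigma$.

**Theorem 1.** (a) *We have $\|\hat M\|\le1$. For every $p$, every $\Sigma\in\mathcal S$ and every $z>0$, with probability at least $1-e^{-z}$, all entries $k$ satisfy*

$$\sum_{i=1}^{r_k}\big[\ell(\hat M\Delta_{ki},\Delta_{ki})-\ell(b_{ki},\Delta_{ki})\big]_+\le128K^2\lambda_k^2\,\frac{L_k+r_k+z}{N}. \tag{2.4}$$

*Consequently the same bound holds in expectation with $z=1$.*

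(b) *Suppose that all $\|\Delta_{ki}\|$ and $\|b_{ki}\|$ lie in $[c,1/c]$. Then the catalogue can be enlarged so that, for every $\Sigma\in\mathcal S$ and every original entry $k$,*

$$\frac1{r_k}\sum_{i=1}^{r_k}\mathrm E\big[W(\hat M\Delta_{ki},\Delta_{ki})-W(b_{ki},\Delta_{ki})\big]_+\le\frac{C\lambda_k^2}{n}\Big(\frac{L_k}{r_k}+\log n\Big). \tag{2.5}$$

The dimension does not appear, and the competing rules need not be close to the Bayes rules. Because of the positive parts, a gain on one problem cannot hide a loss on another. Note also that the statistician faces only one $\Delta$. The other columns of $A_k$ are hypothetical problems, for which no further data are needed.

**Remark.** Let $\rho=\mathrm E\|\hat\mu_0-\mu_0\|^2+\mathrm E\|\hat\mu_1-\mu_1\|^2$. Replacing $\hat M\Delta$ by $\hat M\hat\Delta$ changes $\ell$ by at most $C(\|\hat\Delta-\Delta\|+\|\hat\Delta-\Delta\|^2)$. The proof of (b) therefore gives (2.5) for $\delta_{\mathrm U}$, with $C\rho^{1/2}$ added for each problem. If the means range over a compact subset of $l_2$, keeping the first $\lceil\sqrt n\rceil$ coordinates of the sample means makes $\rho\to0$ uniformly. If they have at most $s$ non-zero coordinates, thresholding gives $\rho=O(s(\log p)/n)$.

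The proof uses two elementary lemmas.

**Lemma 1.** *For any vectors $b,\nu$ and any $\psi>0$, the error of the rule $\mathbf 1\{b^{\mathrm T}(X-\nu)>0\}$ is at most*

$$\overline\Phi(\psi/2)+\psi^{-2}[\ell(b,\Delta)+\psi^2]_++\|\nu-\mu_\cdot\|^2 .$$

**Lemma 2.** *If $\varepsilon\sim N_p(0,\Sigma)$, $\Sigma\in\mathcal S$ and $\|G\|\le1/(4K)$, then*

$$\log\mathrm E\exp\langle\varepsilon\varepsilon^{\mathrm T}-\Sigma,G\rangle\le2K^2\|G\|_F^2 .$$

**Proof of Theorem 1.** We begin with (a). Since $\gamma_t\le1/K$, we have $\|I-\gamma_tS_t\|\le1-\gamma_t$, and so $\|M_t\|\le1$ by induction. Hence $\|\hat M\|\le1$, $\|G_{jt}\|\le2$ and $\|G_{jt}\|_F\le\|V_{jt}\|_F$.

The matrices $V_{jt}$ and $G_{jt}$ depend only on $\varepsilon_1,\dots,\varepsilon_{t-1}$, and $\eta_t\le1/(16K^2)$. By Lemma 2, for either sign,

$$\mathrm E\Big[\exp\Big\{\eta_t\Big(\pm\langle\varepsilon_t\varepsilon_t^{\mathrm T}-\Sigma,G_{jt}\rangle-\tfrac18\|V_{jt}\|_F^2\Big)\Big\}\Bigm|\varepsilon_1,\dots,\varepsilon_{t-1}\Big]\le1. \tag{2.6}$$

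The true $\Sigma$ is one of the candidates for $S_t$. So $Z_t$ is no larger than it would be with $S_t=\Sigma$, and (2.6) gives $\mathrm EZ_t\le\mathrm EZ_{t-1}$. Thus $\mathrm EZ_N\le1$.

Define $Z'$ as $Z_N$, but with $\Sigma-\varepsilon_s\varepsilon_s^{\mathrm T}$ in place of $\varepsilon_s\varepsilon_s^{\mathrm T}-S_s$. Then $\mathrm EZ'\le1$ by (2.6), and therefore $\mathrm E(Z_NZ')^{1/2}\le1$. With probability at least $1-e^{-z}$, then, $Z_NZ'\le e^{2z}$. On this event, multiplying the $j$th terms of the two sums and taking logarithms shows that, for every $j$,

$$\sum_{t=1}^Nh_t\Big(2\langle\Sigma-S_t,G_{jt}\rangle-\tfrac12\|V_{jt}\|_F^2\Big)\le64K^2h_N(L'_j+z). \tag{2.7}$$

The rest of the argument is deterministic. Fix a subentry $(A',B',L')$ of an entry with $r$ columns and length $L$, and drop the index $j$. Let $F(M)$ be the sum of $\ell(M\Delta,\Delta)-\ell(b,\Delta)$ over the corresponding columns $\Delta$ and $b$ of $A'$ and $B'$. Expanding the quadratic and using $\Sigma\succeq I$,

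$$\begin{aligned}F(M_t)&=2\langle\Sigma M_tA'-A',V_t\rangle-\langle V_t,\Sigma V_t\rangle\\&\le2\langle S_tM_tA'-A',V_t\rangle+2\langle\Sigma-S_t,G_t\rangle-\|V_t\|_F^2 .\end{aligned}$$

By (2.3), $V_{t+1}=V_t-\gamma_t(S_tM_tA'-A')$, and $\|S_tM_tA'-A'\|_F^2\le4K^2r$. Hence

$$2\langle S_tM_tA'-A',V_t\rangle\le\gamma_t^{-1}\big(\|V_t\|_F^2-\|V_{t+1}\|_F^2\big)+4K^2r\gamma_t .$$

Combining these inequalities and multiplying by $h_t$, we obtain

$$\begin{aligned}h_tF(M_t)\le{}&\frac{h_t(h_t-1)}4\|V_t\|_F^2-\frac{h_{t+1}(h_{t+1}-1)}4\|V_{t+1}\|_F^2+16K^2r\\&+h_t\Big(2\langle\Sigma-S_t,G_t\rangle-\tfrac12\|V_t\|_F^2\Big).\end{aligned}$$

The first two terms telescope, and $\|V_1\|_F^2\le r$. By (2.7),

$$\sum_{t=1}^Nh_tF(M_t)\le Kh_1r+16K^2Nr+64K^2h_N(L+r\log2+z).$$

Since $F$ is convex and $\sum_th_t\ge Nh_N/2$,

$$F(\hat M)\le\frac{K^2}N\{34r+128(L+r\log2+z)\}\le128K^2\,\frac{L+r+z}N .$$

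This holds for all subentries at once. Choose the one consisting of the columns on which $\hat M$ does worse than its competitor, and undo the division by $\lambda_k$. This gives (2.4).

For (b), replace each $b_{ki}$, in all possible ways, by $tb_{ki}$ or $t\Delta_{ki}$, where $t$ may depend on $i$ and ranges over a grid of mesh $n^{-1/2}$ in $[0,c^{-2}]$. This adds at most $Cr_k\log n$ to $L_k$ and multiplies $\lambda_k$ by at most $C$. Let

$$\psi_i=\max\{\Psi(b_{ki},\Delta_{ki}),\Psi(\Delta_{ki},\Delta_{ki})\}\ge c/\sqrt K .$$

If $b$ is the direction attaining the maximum, then $\ell(tb,\Delta_{ki})=-\psi_i^2+(t-t^*)^2b^{\mathrm T}\Sigma b$ for some $t^*\in[0,c^{-2}]$. So one of the new entries has $\ell\le-\psi_i^2+C/n$ in every column $i$. Apply (a) to this entry, and then Lemma 1 with $\psi=\psi_i$. □

## 3. Connections to stationarity and spectral density

Call a list $j_1,\dots,j_q$ of distinct variables *stationary* if its covariance matrix $T$ is Toeplitz. Any stretch of a stationary sequence with spectral density bounded above and below is of this kind. We assume nothing about the other variables, or about their correlations with those in the list, beyond $\Sigma\in\mathcal S$.

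Suppose that the classes differ by a pattern $a\in\mathbb R^s$ placed somewhere along the list:

$$\Delta_i=\sum_{h=1}^sa_he_{j_{i+h}},\qquad i=0,\dots,q-s .$$

Let $W_i^*$ be the error of the Bayes rule based on the $q$ listed variables, and let $a^*=\sup_x|\sum_ha_he^{\mathrm ihx}|$, so that $\|a\|\le a^*\le\|a\|_1$.

**Corollary 1.** *Let $n\le p$. There is a catalogue, depending only on $p$, $K$ and $c$, with the following property. For every $\Sigma\in\mathcal S$, every stationary list of any length $q$, and every pattern with $s\le q/2$ and $c\le\|a\|\le1/c$,*

$$\frac1{q-s+1}\sum_{i=0}^{q-s}\mathrm E\big[W(\hat M\Delta_i,\Delta_i)-W_i^*\big]_+\le C(a^*)^2\,\frac{\log p}n. \tag{3.1}$$

**Proof.** Take $p^{-2}$-nets of the patterns, in Euclidean norm, and of the symmetric $q\times q$ Toeplitz matrices with spectrum in $[1,K]$, in operator norm. Each is a bounded set of dimension at most $q$. Make an entry for each list and each pair $(a^\circ,T^\circ)$ of net points. Its matrix $A$ consists of the shifts of $a^\circ$ along the list, and $B$ equals $(T^\circ)^{-1}A$ on the list and zero elsewhere.

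There are at most $p^{Cq}$ entries for a given $q$, so we may take $L=Cq\log p$, while $r=q-s+1>q/2$. For the net points nearest to $(a,T)$ we have $\|B\|\le\|A\|\le Ca^*$, because $A$ is a section of a convolution operator.

Let $\psi_i\ge c/\sqrt K$ be the Mahalanobis distance within the list, so that $W_i^*=\overline\Phi(\psi_i/2)$. The $i$th column of this entry has $\ell=-\psi_i^2+O(p^{-2})$. Replacing $a^\circ$ by $a$ changes $\ell(\hat M\Delta,\Delta)$ by $O(p^{-2})$. The result follows from Theorem 1(a) and Lemma 1. □

Thus the condition $(\log p)/n\to0$, under which naive Bayes was analysed, already lets us match a statistician who is told the list, its order and its covariance. No smoothness is needed. The same proof applies to a stationary field on a box in a lattice of fixed dimension, with constants depending on that dimension.

**Example 1.** Let $q\equiv1\pmod4$ be prime, let $\chi$ be the Legendre symbol, and let $P$ be the Paley matrix with entries $\chi(i-j)/\sqrt q$. Its eigenvalues are a single $0$, and $\pm1$ with equal multiplicities. Let the list have covariance

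$$T=\tfrac12(K+1)I+\tfrac12(K-1)P,$$

let it be independent of the other variables, and take $\Delta=e_j$ with $j$ in the list. As $q\to\infty$, $d^2\to(K+1)/(2K)$, while naive Bayes has $\Psi^2=2/(K+1)$. So $\Psi/d\to2\sqrt K/(1+K)$, the worst value allowed by the Kantorovich bound of Bickel and Levina.

Sparse rules do no better, even with $\Sigma$ known. Any $o(q)$ other variables explain only $o(1)$ of the variance of $X_j$. Likewise,

$$b^{\mathrm T}\Sigma b\ge\tfrac12(K+1)b_j^2-(K-1)|b_j|\,\|b\|_1/\sqrt q ,$$

so nothing is gained in the limit by an $l_1$-constrained rule of the type of Greenshtein and Ritov (2004) with $\|b\|_1=o(\sqrt q\,|b_j|)$. If $q\gg n$, no single correlation is even detectable. Yet by (3.1) the universal rule is within $C(\log p)/n$ of the Bayes error, on average over $j$.

**Example 2.** Stationarity is not essential. Take any covariance estimator that relies on the order of the variables, such as banding or tapering, with its eigenvalues clipped to $[1,K]$. Run it on every list, using half of the $\varepsilon_t$. Each list of length $q$ gives an entry with $A=(e_{j_1},\dots,e_{j_q})$, with $B$ the inverse of the estimate padded by zeros, and with $L=(q+1)\log p$.

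Now apply Theorem 1(b), with $c=1/K$, to the other half of the sample; its proof is unchanged. For $n\le p$, one rule is within $C(\log p)/n$ of every one of these rules, on average over the corresponding list. In this sense, being told where a regularity lies and how its variables are ordered is worth at most $C(\log p)/n$.

## 4. Bayes consistency and minimax regret

Some averaging in Theorem 1 is to be expected, since the whole description could be spent on one column. It can be removed when the columns are images of one another under a symmetry of $\Sigma$.

For $1\le m\le p$, let $\Gamma_m$ consist of those $\theta$ with $\Sigma\in\mathcal S$ and $c\le\|\Delta\|\le1/c$ for which some permutation matrix $g$ has two properties:

- $g\Sigma g^{\mathrm T}=\Sigma$;
- every $j$ with $\Delta_j\ne0$ lies in a cycle of $g$ of length at least $p/m$.

The permutation is unknown. The main example is a periodic stationary series with $m$ channels, whose time and channel labels have been lost. The other cycles may be short, so for $m>1$ the matrix $\Sigma$ can have of order $p^2$ free parameters. For $m=p$ it is an arbitrary member of $\mathcal S$.

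Let $R(\delta,\theta)$ be the regret of a rule, that is, its probability of error minus $\overline\Phi(d/2)$. Define

$$\kappa_m(\Delta)=\min_v\Big\{\|\Delta-v\|+\Big(\frac{m\log p}n\Big)^{1/2}\|v\|_1\Big\}.$$

**Theorem 2.** (a) *Let $n\le p$, and let the means be estimated with total mean squared error $\rho$. There is a rule $\delta$, not depending on $m$, such that for all $m$ and all $\theta\in\Gamma_m$,*

$$R(\delta,\theta)\le C\{\kappa_m^2(\Delta)+\rho\}. \tag{4.1}$$

(b) *Let $0<\beta<1$. Fix any means such that $c\le\|\Delta\|\le1/c$ and $\Delta$ has at most $s$ non-zero coordinates, where $sm\le p^{1-\beta}$. Then, for $p\ge p_0$,*

$$\inf_\delta\ \sup_{\Sigma:\,\theta\in\Gamma_m}R(\delta,\theta)\ge c'\kappa_m^2(\Delta). \tag{4.2}$$

*The infimum is over all rules, including those which know the means, and $c'>0$ and $p_0$ depend only on $K$, $c$ and $\beta$.*

So $\kappa_m^2(\Delta)$ is the price of the unknown dependence for each such $\Delta$ separately. It is of order $\min\{1,sm(\log p)/n\}$ when the $s$ coordinates have equal magnitude. Since (a) is deduced from entries with $L/r$ of order $m\log p$, part (b) also shows that the term in $L_k$ in (2.4) cannot be improved in order.

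If the means lie in any compact subset of $l_2$, truncating $\Delta$ shows that the rule is uniformly Bayes consistent when $m(\log p)/n\to0$. For a fixed finitely supported $\Delta$ and $m\le p^{1-\beta}$, this condition is also necessary.

**Remark.** For a stationary sequence in known order, whose spectral density has $r$ bounded derivatives, Bickel and Levina conjectured the minimax regret to be $n^{-\min\{\alpha,2r/(2r+1)\}}$, up to a logarithm, where $\rho\asymp n^{-\alpha}$. Smoothness plays no role in that problem either. In their model the whole sequence is available, and $\varepsilon_1$, being ergodic, determines $\Sigma$. Lemma 1, which is valid in $l_2$, gives regret $O(n^{-\alpha})$ for $b=\Sigma^{-1}\hat\Delta$. The conjectured rate is therefore too slow when $\alpha>2r/(2r+1)$.

Part (b) needs two more lemmas. The first bounds the regret of an arbitrary rule by the posterior spread of the Bayes score.

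**Lemma 3.** *Let the means be known, and give $\Sigma$ a prior with finite support on which $d$ is constant. Let $\mathcal D$ be the training data, and let $Y$ be a further $N_p(0,\Sigma)$ vector. Put $U=\Delta^{\mathrm T}\Sigma^{-1}Y$, and let $U'$ be a conditionally independent copy of $U$ given $(\mathcal D,Y)$. Then, for any $y>0$, the average regret of every rule is at least*

$$\frac1{32y}\exp\Big(-\frac{d^2}8-\frac{3y^2}{2d^2}\Big)\,\mathrm E\big[(U-U')^2\,\mathbf 1\{|U|\le y,\ |U'|\le y\}\big].$$

The second supplies the least favourable matrices.

**Lemma 4.** *Assume the conditions of Theorem 2(b), with $p$ large, and let $0<\zeta<1$. There are a symmetric matrix $H$ and disjoint sets of variables $\mathcal P_u$, of common size $Q\ge p^{\beta/2}$ and each containing a distinguished variable $u$, such that, with $\mathcal P=\bigcup_u\mathcal P_u$:*

(i) *$\|H\|\le\zeta$, and $H$ is invariant under a permutation all of whose cycles have length at least $p/m$;*

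(ii) *$\Delta^{\mathrm T}H\Delta=0$, $\Delta$ vanishes on $\mathcal P$, and $H$ vanishes on $\mathcal P\times\mathcal P$;*

(iii) *the rows of $H$ indexed by $\mathcal P$ have squared norm at most $4\zeta^2\min\{1,(\log p)/n\}$;*

(iv) *$H\Delta$ vanishes on each $\mathcal P_u\setminus\{u\}$, and $\sum_u(H\Delta)_u^2\ge\zeta^2\kappa_m^2(\Delta)/128$.*

**Proof of Theorem 2.** For (a), make an entry for every permutation $g$, every variable $j$ and every $w$ in a $p^{-1}$-net of the unit ball. If $j$ lies in a cycle $O$ of length $q$, the entry is

$$A=(e_j,ge_j,\dots,g^{q-1}e_j),\qquad B=(w,gw,\dots,g^{q-1}w).$$

All entries can be given length $Cp\log p$. If $g$ preserves $\Sigma$ and $w$ is nearest to $\Sigma^{-1}e_j$, then $\|B-\Sigma^{-1}A\|_F^2\le q/p^2$ and $\lambda\le2$. So (2.1) and Theorem 1(a) give

$$\sum_{i\in O}\mathrm E\|(\hat M-\Sigma^{-1})e_i\|^2\le C\,\frac{p\log p}n. \tag{4.3}$$

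Let $\bar M$ be the average of $\pi^{\mathrm T}\hat M(\pi\varepsilon_1,\dots,\pi\varepsilon_N)\pi$ over all permutation matrices $\pi$. Each term satisfies (4.3), as we see by applying (4.3) to $\pi\Sigma\pi^{\mathrm T}$. By convexity so does $\bar M$, and $\|\bar M\|\le1$.

Since $\bar M$ is equivariant and $g$ preserves the law of the $\varepsilon_t$, the $q$ terms of (4.3) for $\bar M$ are equal. Therefore

$$\mathrm E\|(\bar M-\Sigma^{-1})e_j\|^2\le Cm(\log p)/n\qquad\text{whenever }\Delta_j\ne0 .$$

The minimizing $v$ in $\kappa_m(\Delta)$ vanishes wherever $\Delta$ does, and

$$\|\bar M\hat\Delta-\Sigma^{-1}\Delta\|\le\|\hat\Delta-\Delta\|+2\|\Delta-v\|+\sum_j|v_j|\,\|(\bar M-\Sigma^{-1})e_j\| .$$

Minkowski's inequality and Lemma 1, with $\psi=d\ge c/\sqrt K$, now give (4.1) for the universal rule built from $\bar M$.

We turn to (b). Take $H$ from Lemma 4, with $\zeta\le(K-1)/(K+1)$ to be chosen, and put $\omega=(1+1/K)/2$. Draw $J_u$ uniformly from $\mathcal P_u$, independently for each $u$. Let $\pi$ be the product of the transpositions $(u\ J_u)$, and set

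$$\Sigma^{-1}=\omega\,\pi(I-H)\pi^{\mathrm T}.$$

By (i) and (ii), $\theta\in\Gamma_m$ and $d^2=\omega\|\Delta\|^2$. By (iv), the score in Lemma 3 is

$$U=U_0-\omega\sum_u(H\Delta)_uY_{J_u}, \tag{4.4}$$

where $U_0$ is a fixed linear function of $Y$.

Centre the training data at the known means. The law of the variables outside $\mathcal P$ does not depend on $\pi$. Given these, the variables in $\mathcal P$ are independent normal with variance $1/\omega$, by (ii), and the transposition $(u\ J_u)$ merely exchanges two of their conditional means. It follows that the $J_u$ remain independent given $\mathcal D$, and also given $(\mathcal D,Y)$. It also follows from (iii) that omitting one transposition changes the law of one observation by a Kullback–Leibler divergence of at most

$$\xi=16K\zeta^2\min\{1,(\log p)/n\}.$$

We claim that, for $\zeta$ small and $p$ large,

$$\mathrm E\operatorname{var}(Y_{J_u}\mid\mathcal D,Y)\ge1/400. \tag{4.5}$$

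Write $J=J_u$, and let $J'$ be a conditionally independent copy of $J$ given $\mathcal D$. The mutual information between $J$ and $\mathcal D$ is at most $2n\xi$. So Fano's inequality gives

$$P(J'=J)\le\frac{2n\xi+\log2}{\log Q}\le\frac18$$

when $\zeta$ is small in terms of $K$ and $\beta$, and $p$ is large. We may also assume that $\xi\le1/8$.

Let $f(\mathcal D,Y)=\mathrm E(Y_J\mid\mathcal D,Y)$, and let $\mathcal E$ be the event $|Y_J-f(\mathcal D,Y)|\le1/10$. Let $\tilde P$ be the law obtained by omitting $(u\ J)$ when generating $Y$, but not when generating $\mathcal D$. Under $\tilde P$, the variables $J$, $J'$ and $Y$ are independent given $\mathcal D$. For distinct $j,j'\in\mathcal P_u$, the difference $Y_j-Y_{j'}$ has conditional density at most $1/(2\sqrt\pi)$. By Jensen's inequality,

$$\tilde P(\mathcal E)^2\le\tilde P\big(|Y_J-Y_{J'}|\le1/5\big)\le\frac18+\frac1{5\sqrt\pi}<\frac14 .$$

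Pinsker's inequality gives $P(\mathcal E)\le\frac12+(\xi/2)^{1/2}\le\frac34$, which proves (4.5).

Put $\sigma^2=\omega^2\sum_u(H\Delta)_u^2$. By (4.4), (4.5) and conditional independence,

$$\mathrm E(U-U')^2\ge\sigma^2/200 .$$

Given $\Sigma$, the variable $U-U_0$ is centred normal with variance at most $K\sigma^2$. Hence $\mathrm E(U-U')^4\le48K^2\sigma^4$. Both $U$ and $U'$ are $N(0,d^2)$, with $c^2/2\le d^2\le c^{-2}$. By Cauchy–Schwarz, there is a $y$ depending only on $K$ and $c$ for which the expectation in Lemma 3 is at least $\sigma^2/400$. Together with (iv), this proves (4.2). □

## 5. Discussion

Bickel and Levina suggested that exploitable dependence amounts to sparsity in a suitable representation. Theorem 1 gives a general form to this idea. What needs to be small is the length of a description per problem served, and the description may leave most of $\Sigma$ unspecified. Normality enters Theorem 1(a) only through Lemma 2, so that part extends, with other constants, to noise satisfying a Hanson–Wright inequality.

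Dividing a complexity by a number of tasks is familiar from multitask learning (Baxter 2000), where the tasks are given and each has its own independent sample. Guarantees that hold simultaneously on many overlapping groups come from the specialists of Freund *et al.* (1997) and from multi-group learning (Rothblum and Yona 2021; Tosh and Hsu 2022; Okoroafor 2026). There a group is a set of examples, which arrive independently or one at a time. Here every observation bears on all $r$ problems at once, and treating it as a single example with bounded loss forfeits the factor $r$.

Several parts of our construction are borrowed. Exponential weights with a second-order correction appear in Wintenberger (2017). The step sizes and averaging in (2.3) follow Lacoste-Julien *et al.* (2012). Choosing a forecast so that a mixture of tests cannot profit is the idea of defensive forecasting (Vovk *et al.* 2005). The step we believe to be new is to choose $S_t$ after seeing the observation and to use it in place of that observation.

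Unknown symmetries and orderings of a whole matrix have been studied by Graczyk *et al.* (2022) and Berenfeld *et al.* (2024), with the aim of recovering the structure. Our rule does not attempt to recover it, and in Corollary 1 it need not be unique.

The rule is explicit, but the number of terms in (2.2) is exponential in our examples. We do not know whether an efficient rule can match it there. We have also not tried to optimize the dependence on $K$, and our results say nothing when the condition number grows quickly with $n$.

## 6. Proofs of necessary lemmas

**Proof of Lemma 1.** If $\ell(b,\Delta)\ge0$, the bound is at least one. Otherwise put $x=\{-\ell(b,\Delta)\}^{1/2}$. Then $b^{\mathrm T}\Delta>0$ and $\Psi=\Psi(b,\Delta)\ge x$. The error is

$$\tfrac12\overline\Phi(\Psi/2+h)+\tfrac12\overline\Phi(\Psi/2-h),\qquad h=\frac{b^{\mathrm T}(\nu-\mu_\cdot)}{(b^{\mathrm T}\Sigma b)^{1/2}} .$$

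Since $|\Phi''|\le1$ and $|h|\le\|\nu-\mu_\cdot\|$, this is at most $\overline\Phi(x/2)+\|\nu-\mu_\cdot\|^2$. If $x\ge\psi$ we are done. If $x<\psi$, concavity of $\Phi$ on $[0,\infty)$ gives

$$\overline\Phi(x/2)-\overline\Phi(\psi/2)\le\tfrac12(1-x/\psi)\le1-x^2/\psi^2 .\qquad\square$$

**Proof of Lemma 2.** Let $x_i$ be the eigenvalues of $\frac12\Sigma^{1/2}(G+G^{\mathrm T})\Sigma^{1/2}$. Then $|x_i|\le1/4$ and $\sum_ix_i^2\le K^2\|G\|_F^2$. The logarithm of the expectation is

$$\sum_i\Big\{-\tfrac12\log(1-2x_i)-x_i\Big\}\le\sum_i\frac{x_i^2}{1-2|x_i|}\le2\sum_ix_i^2 .\qquad\square$$

**Proof of Lemma 3.** Translate so that $\mu_\cdot=0$, and include any randomization in $\mathcal D$. The two classes have densities $\exp(\pm U/2-d^2/8)$ with respect to the law of $Y$. So the average regret is

$$e^{-d^2/8}\,\mathrm E\big[\sinh(|U|/2)\,\mathbf 1\{\delta(Y)\ne\mathbf 1(U>0)\}\big]\ge\tfrac12e^{-d^2/8}\,\mathrm E\Lambda_0(U),$$

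where

$$\Lambda_t(U)=|U+t|\,\mathbf 1\{\delta(Y+t\Delta/d^2)\ne\mathbf 1(U+t>0)\}.$$

Shifting $Y$ by $t\Delta/d^2$ shows that, for every $t$,

$$\mathrm E\Lambda_0(U)=\mathrm E\big[\Lambda_t(U)\exp\{-(tU+t^2/2)/d^2\}\big].$$

Average over $t\in[-y,y]$ and restrict to the event $|U|,|U'|\le y$, on which the exponential is at least $\exp\{-3y^2/(2d^2)\}$. By exchangeability, we may then replace $\Lambda_t(U)$ by $\frac12\{\Lambda_t(U)+\Lambda_t(U')\}$.

For $t$ between $-U$ and $-U'$, the rule disagrees with one of the two signs, so

$$\Lambda_t(U)+\Lambda_t(U')\ge\min(|U+t|,|U'+t|).$$

The right-hand side integrates to $(U-U')^2/4$ over that interval. Collecting the factors gives the lemma. □

**Proof of Lemma 4.** Put $\tau=\min\{1,m(\log p)/n\}$. Using $\tau$ in place of $m(\log p)/n$ does not change $\kappa_m$, which is a norm. Changing the sign of $\Delta$ if necessary, we may assume that its positive part has norm at least $\kappa_m(\Delta)/2$. Let $a_1\ge a_2\ge\cdots$ be the positive coordinates of $\Delta$, with $a_j=0$ for all other integers $j$. Let $w$ be the least even integer with $w\ge\min(s,1/\tau)$, so that $w\le2s$ and $\tau w\le2$. Put $Q=\lfloor p/(20sm)\rfloor$, which exceeds $p^{\beta/2}$ for large $p$.

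We construct a graph on $p$ vertices. Among them are *sites* $i$ and *satellites* $(i,l)$, $1\le l\le m'$, and the neighbours of $(i,l)$ are exactly the sites $i,\dots,i+w-1$.

If $m\ge6$, let $q=\lceil p/m\rceil$ and $m'=\lfloor p/q\rfloor-2$, and take $i$ modulo $q$. At least $q$ vertices are left over, and these are isolated. The permutation that shifts $i$ and moves the isolated vertices in one cycle preserves the graph.

If $m<6$, let $m'=1$, and join two residues modulo $p$ when they differ by $\pm1,\pm3,\dots,\pm(w-1)$. For $i\le p/4$, site $i$ is the residue $2i$. For $i+w-1\le p/4$, satellite $(i,1)$ is the residue $2i+w-1$. Rotation preserves the graph.

In both cases all cycles have length at least $p/m$, and $m'\ge\max(1,m/8)$. No two sites are adjacent, no two satellites are adjacent, and the adjacency matrix has norm $w\sqrt{m'}$. Let $H$ be this matrix multiplied by $\zeta\{\tau/(2wm')\}^{1/2}$. Then $\|H\|=\zeta(\tau w/2)^{1/2}\le\zeta$, which gives (i). The row of a satellite has squared norm $\zeta^2\tau/(2m')$, which gives (iii) for any set $\mathcal P$ of satellites.

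Now assign variables to vertices. Put the variable carrying $a_j$ at site $w-1+j$, the variables with negative $\Delta_j$ among the sites $4s,\dots,5s-1$, and the rest anywhere. For $u=(i,l)$ with $1\le i\le2s$, let

$$\mathcal P_u=\{(i+5sk,\,l):0\le k<Q\}.$$

All neighbours of these satellites are sites with index at most $5sQ\le p/(4m)$, so there is no wrapping around. Property (ii) and the first part of (iv) follow.

Finally, let $\sigma_i=a_{i-w+1}+\dots+a_i$. We have $\sigma_i\ge\frac12\sum_{j\le w}a_j$ for $w/2<i\le w$, and $\sigma_i\ge wa_i$ for $i>w$. Moreover, either $\tau w\ge1$ or $a_i=0$ for all $i>w$. Therefore

$$\sum_u(H\Delta)_u^2=\frac{\zeta^2\tau}{2w}\sum_{i=1}^{2s}\sigma_i^2\ge\frac{\zeta^2}{16}\Big\{\tau\Big(\sum_{j\le w}a_j\Big)^2+\sum_{j>w}a_j^2\Big\}\ge\frac{\zeta^2}{32}\kappa_m^2(a)\ge\frac{\zeta^2}{128}\kappa_m^2(\Delta).\qquad\square$$
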